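# The critical duty ratio for synchronizing all reaction-diffusion neural networks with a large time-varying delay via aperiodically intermittent pinning control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much intermittent control is needed to synchronize delayed networks whose parameters are unknown. Control spans last at most $\theta$, rest spans last at least $R$, and the nodes share one bounded delay with $\dot\tau\le\mu<1$. If $\theta>\mu R$, there is a random schedule such that, for each such delay lying above an explicit bound $\tau_0(\theta,R,\mu)$, almost surely every strongly connected network with Lipschitz activations can be synchronized by pinning one node. A large static coupling strength gives any exponential rate, and an adaptive strength gives convergence with bounded gain. If $\theta<\mu R$, there are a linear network and arbitrarily large delays for which every schedule and every coupling strength fail. The critical peak duty ratio is therefore $\mu/(1+\mu)$; the case of equality is left open. We also show that for $\mu>0$ no deterministic schedule with bounded cycles handles all large delays. For constant delays, one aperiodic schedule handles all values above $\theta+R$, and no periodic schedule does.

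## 1. Introduction

Neural networks with diffusion and transmission delays are modelled by delayed reaction-diffusion equations. When many copies are coupled, a basic problem is to steer all of them to one trajectory with little control. Pinning control saves actuators, since one controlled node can suffice [2]. Intermittent control saves time, since the controller rests between its working spans. Liu and Chen allowed these spans to be aperiodic [3,4].

Liu, Chen and Zhou [1] applied this technique to reaction-diffusion networks with a hybrid of state coupling and spatial diffusion coupling, modifying the model of Wang and Wu [5]. If the delay is shorter than every control span, their adaptive rule synchronizes every network, whatever its weights. For larger delays they note that no proof for the adaptive rule is available. They give instead a static criterion $\lambda>\beta\rho^\star$, where $\rho^\star$ bounds the proportion of rest. Here $\lambda$ grows logarithmically with the coupling strength and $\beta$ grows linearly, so the criterion is lost at high gain. Later papers treat other adaptive strategies and other models [6–8]. The large-delay criteria known to us are sufficient conditions that tie the schedule to the constants of the network.

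We ask *when a schedule can synchronize every network although the delay is much longer than its control spans*. Let control spans last at most $\theta$ and rest spans at least $R$, and impose the usual condition $\dot\tau\le\mu<1$. For sufficiently large bounded delays we prove that the dividing line is
$$\theta=\mu R .$$
Above it, one random schedule succeeds almost surely for each delay, without knowing the delay or the network. Below it, even a schedule designed with full knowledge of both can fail. We also prove that aperiodic schedules achieve something that periodic ones cannot.

Three earlier ideas are related to the proofs. Daners and Thornett [9] relate the large-potential limit of periodic-parabolic problems to paths avoiding the support of the potential. Otto, Müller and Radons [10] study variable delays through the iterates and mode locking of $t\mapsto t-\tau(t)$. Colonius and Mazanti [11] obtain arbitrary decay rates from random switching in delay-free linear systems; see also [12] for a comparison of periodic and stochastic on–off coupling. Our main step is Lemma 3, which constructs, for every $\theta>\mu R$, a finite pattern of control spans that cuts off all influence of the past in the high-gain limit.

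Section 2 fixes the setting and Section 3 states the results. Section 4 gives examples, and Section 5 concludes. The proofs are in the appendices.

## 2. Preliminaries

Let $\Omega\subset\mathbb R^m$ be a bounded domain. A single neural network has state $w(t,x)\in\mathbb R^d$, vanishes on $\partial\Omega$, and satisfies
$$\partial_tw=f[w]:=\sum_{r=1}^mD_r\partial_{x_r}^2w-Cw+Ag(w)+Bh\big(w(t-\tau(t),x)\big)+J. \tag{1}$$
The matrices $D_r$ and $C$ are positive diagonal, $A$ and $B$ are arbitrary, and $J$ is a constant bias. The $L^2(\Omega)$ norm is written $\|\cdot\|$.

**Assumption 1.** The activations $g,h$ are globally Lipschitz, with constants $g^\star,h^\star$. The coupling matrix $\Xi=(\xi_{jk})\in\mathbb R^{N\times N}$ is irreducible, with nonnegative off-diagonal entries and zero row sums. The pinning matrix $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_N)$ is nonnegative and nonzero.

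In particular, $\Xi$ may be asymmetric and only one node need be pinned.

**Lemma 1** (see [2]). *Let $p$ be the positive left null vector of $\Xi$ with $\max_jp_j=1$, and let $P=\operatorname{diag}(p)$. The symmetric part of $P\Xi$ is negative semidefinite, and that of $P(\Xi-\Sigma)$ is negative definite.*

**Definition 1.** For $0\le\mu<1$ and $\tau_0>0$, the class $\mathcal D(\mu,\tau_0)$ consists of all bounded continuous functions $\tau:[0,\infty)\to[\tau_0,\infty)$ such that
$$\tau(t)-\tau(s)\le\mu(t-s)\qquad(s\le t).$$

We write $\bar\tau$ for an upper bound of $\tau$, and $\varphi(t)=t-\tau(t)$. Then
$$\varphi(t)-\varphi(s)\ge(1-\mu)(t-s)\qquad(s\le t). \tag{2}$$
Thus $\varphi$ has an increasing inverse $F$, and $\tau_0\le F(t)-t\le\bar\tau$.

**Definition 2.** A *schedule* is a sequence $0=t_0<s_0<t_1<s_1<\cdots$ tending to infinity. Its control spans are $[t_i,s_i]$ and its rest spans are $(s_i,t_{i+1})$. The indicator function of the control spans is $\chi$. The schedule is *$(\theta,R)$-admissible* if $s_i-t_i\le\theta$ and $t_{i+1}-s_i\ge R$ for all $i$.

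An admissible schedule is active for at most a fraction $\theta/(\theta+R)$ of each cycle. We call this fraction the *peak duty ratio*.

**Definition 3.** A *random $(\theta,R)$-schedule* has control spans of length $\theta$ and independent, identically distributed rest lengths in a bounded interval $[R,\bar R]$. Their law has a density that is bounded below by a positive constant on $[R,2R+2\theta]$.

The uniform law on $[R,2R+2\theta]$ is an example.

## 3. Main results

### 3.1 Network model

Let the target $\pi$ solve (1). Following [1], we consider
$$\partial_tw^j=f[w^j]+c(t)\sum_{k=1}^N\xi_{jk}(\Gamma^1-\Gamma^2\Delta)w^k+c(t)\chi(t)\sigma_j(\Gamma^1-\Gamma^2\Delta)(\pi-w^j) \tag{3}$$
for $j=1,\dots,N$. Here $\Gamma^1>0$ and $\Gamma^2\ge0$ are diagonal. The coupling strength $c(t)\ge0$ is measurable and locally bounded.

Initial histories are continuous with values in $L^2$, and solutions are the usual weak solutions in $C(L^2)\cap L^2_{\rm loc}(H_0^1)$. The synchronization error is $e=(w^j-\pi)_{j=1}^N$. A *network* means any choice of the data in (1) and (3), other than $\tau,\chi,c$, that satisfies Assumption 1.

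**Definition 4.** A schedule is *universal* for a delay $\tau$ if for every network and every $\delta>0$ there is $c_0$ with the following property. Whenever $c(t)\ge c_0$ on all sufficiently late control spans, every solution satisfies $\|e(t)\|=O(\mathrm e^{-\delta t})$.

The negative results use scalar linear nodes. Let $\lambda_1$ and $\phi_1$ be the first Dirichlet eigenvalue and eigenfunction of $-\Delta$. For $b>0$, let $\mathcal N_b$ be the network with
$$f[w]=\Delta w+\lambda_1w+b\,w(t-\tau(t),x),\qquad \pi=0,$$
and with initial histories $w^j=\phi_1$. Its matrices $\Xi,\Sigma,\Gamma^1,\Gamma^2$ are arbitrary, so all its nodes may be pinned. We say that $\mathcal N_b$ *resists* a schedule if $\|e(t)\|$ is unbounded for every coupling strength $c(\cdot)$.

### 3.2 Complete synchronization with a static coupling strength

**Theorem 1.** *Let $0\le\mu<1$, $R>0$ and $\theta>\mu R$. There is $\tau_0=\tau_0(\theta,R,\mu)$, given in (7), such that for each $\tau\in\mathcal D(\mu,\tau_0)$ a random $(\theta,R)$-schedule is almost surely universal for $\tau$.*

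*More precisely, there are a constant $\alpha>0$ and an event of probability one, both independent of the network, on which*
$$\limsup_{t\to\infty}\frac1t\log\|e(t)\|\le C_0-\alpha\log c_0 \tag{4}$$
*whenever $c(t)\ge c_0\ge1$ on all sufficiently late control spans. The constant $C_0$ does not depend on $c_0$ or on the solution.*

**Theorem 2.** *Let $0<\mu<1$ and $0<\theta<\mu R$. There is $b>0$ such that, for every $\tau_1>0$, the class $\mathcal D(\mu,\tau_1)$ contains a periodic Lipschitz delay for which $\mathcal N_b$ resists every $(\theta,R)$-admissible schedule.*

These theorems are proved in Appendices A and B.

**Corollary 1.** *Fix $0\le\mu<1$ and $\theta,R>0$. Consider the statement: for some $\tau_0$, every delay in $\mathcal D(\mu,\tau_0)$ has a universal $(\theta,R)$-admissible schedule. It is true if*
$$\frac{\theta}{\theta+R}>\frac{\mu}{1+\mu},$$
*and false if the reverse strict inequality holds.*

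**Remark 1.** The threshold has a geometric meaning. By (2), the map $\varphi$ sends an interval of length $x$ to one of length at least $(1-\mu)x$, and a control span can extend the image by $\theta$. The iteration $x\mapsto(1-\mu)x+\theta$ tends to $\theta/\mu$. The condition $\theta>\mu R$ says that this length can bridge a compulsory rest.

**Remark 2.** The threshold concerns the peak duty ratio only. Definition 3 allows most of the probability to lie on very long rests, so the long-run duty ratio in Theorem 1 can be arbitrarily small.

**Remark 3.** Theorem 2 holds for each realized schedule and coupling strength. It therefore also covers adaptive gains and event-triggered schedules that respect the two width constraints.

### 3.3 Complete synchronization with an adaptive coupling strength

Set $c(t)=\Psi(t)$ on control spans and $c(t)=1$ on rest spans, where
$$\dot\Psi(t)=\psi\,\chi(t)\max_{\max(t-\varsigma,-\bar\tau)\le s\le t}\|e(s)\|^2,\qquad\Psi(0)\ge0,\quad\psi>0. \tag{5}$$
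With memory length $\varsigma=\bar\tau$, this is the rule of [1,4].

**Theorem 3.** *Suppose that a schedule has control spans of length $\theta$, has cycles $t_{i+1}-t_i\le\omega$, and is universal for $\tau$. Let $\varsigma\ge\min(\bar\tau,\omega)$. Then, for every network, every solution of (3) and (5) has bounded $\Psi$ and satisfies $\|e(t)\|\to0$.*

The proof is in Appendix C.

**Remark 4.** Theorems 1–3 answer the large-delay question of [1] for the classes $\mathcal D(\mu,\tau_0)$. When $\theta>\mu R$, the adaptive rule succeeds almost surely on a random schedule. When $\theta<\mu R$, it can fail on every admissible schedule. With $\varsigma=\theta+\bar R$, the controller needs neither the node parameters nor an upper bound for the delay.

### 3.4 Periodic, aperiodic and random schedules

**Theorem 4.** *Let $\theta,R>0$ be arbitrary.*

1. *Almost surely, a random $(\theta,R)$-schedule is universal for all constant delays $\tau>\theta+R$ simultaneously.*
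2. *For every periodic $(\theta,R)$-admissible schedule, there are arbitrarily large constant delays for which $\mathcal N_{4/R}$ resists it. Any number of control spans per period is allowed.*
3. *For every fixed $(\theta,R)$-admissible schedule with bounded cycles, and all $\mu,\tau_1>0$, there is a bounded delay $\tau\ge\tau_1$ with $|\dot\tau|\le\mu$ for which $\mathcal N_{4/R}$ resists it.*
4. *For each constant delay $\tau\in(\theta,\theta+R)$, some $\mathcal N_b$ resists every admissible schedule whose control spans have length $\theta$.*

The proof is in Appendix D. Parts 1 and 2 show that aperiodic control is strictly more powerful than periodic control. Part 3 shows that, for $\mu>0$, the exceptional null set in Theorem 1 must depend on the delay. Part 4 shows that Theorem 1 needs a lower bound on the delay.

## 4. Examples

**Example 1.** The delay used in [1] is $\tau(t)=1.1+0.2\sin t$, so $\mu=0.2$ and $\tau\ge0.9$. The static criterion is verified there for one network, with control active at least 98% of the time.

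Take $\theta=R/4$ and $\varepsilon=R/400$ in (6). Then (7) gives $\nu=25$ and $\tau_0<1940R$, so Theorem 1 applies with $R=4\times10^{-4}$. Let the rests be uniform on $[R,2.5R]$. The peak duty ratio is 20% and the long-run duty ratio is 12.5%. Almost surely, this one schedule serves every network with the given delay.

More generally, $\tau_0$ scales linearly with $(\theta,R)$. A delay bounded away from zero is thus covered by a time scale chosen from $\mu$, $\inf\tau$ and the ratio $\theta/R>\mu$ alone.

**Example 2.** Let $\mu=0.2$, $R=1$ and $\theta=0.15$. Appendix B applies with $Q=0.9$ and $\zeta=0.01$. It gives arbitrarily large sawtooth delays of period $0.9$ for which $\mathcal N_{18000}$ resists every admissible schedule. The critical peak duty ratio for $\mu=0.2$ is $1/6$.

## 5. Conclusion

For large bounded delays with $\dot\tau\le\mu<1$, the peak duty ratio at which all networks become synchronizable is $\mu/(1+\mu)$. Above this value, random rests and an adaptive coupling strength suffice.

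We have not decided the case $\theta=\mu R$, the best value of $\tau_0$, or the threshold for the smaller class $|\dot\tau|\le\mu$. The coupling strengths supplied by the proof are very large and are not intended as design values.

## Appendix A: Proof of Theorem 1

### A.1 Barriers

Choose $\varepsilon>0$ so small that
$$\vartheta=\theta-3\varepsilon,\qquad X=R+4\varepsilon\qquad\text{satisfy}\qquad\eta:=\vartheta-\mu X>0. \tag{6}$$
Put
$$\nu=\lceil X/\eta\rceil,\qquad Y=\frac{X+(\nu+1)\vartheta}{(1-\mu)^\nu},\qquad\tau_0=Y+2X+\vartheta. \tag{7}$$
Note that $\tau_0\ge3X+3\vartheta$.

Fix $T\ge0$ and a finite set $V\subset[T+\vartheta,\infty)$, whose elements we call *markers*. Let
$$W=\bigcup_{v\in V}[v-\vartheta,v+\varepsilon].$$
This is the set on which high gain will make the error small.

Call a time $t$ *exposed* if $t<T$, or if there is $u\in[T,t]$ such that $[u,t]\cap W=\emptyset$ and $\varphi(u)$ is exposed. The recursion is well founded because $\inf\tau>0$. All other times are *shielded*. In particular, $W$ is shielded. An interval $[x,y]$ with $x>y$ is understood to be empty.

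**Lemma 2.**

*(a) If $[x,y]$ is shielded, $v\in V$ and $\varphi(v)\ge x$, then $[v-\vartheta,F(y)]$ is shielded.*

*(b) If $[x,F(x)]$ is shielded, then $[x,\infty)$ is shielded.*

*Proof.* Suppose that $s$ and $\varphi([s,t])$ are shielded. We claim that $[s,t]$ is shielded. Otherwise some point of it is exposed through some $u$. If $u\le s$, then $s$ is exposed through the same $u$. If $u>s$, then $\varphi(u)$ is an exposed point of $\varphi([s,t])$. Both are impossible.

Part (a) is trivial if $F(y)\le v$, and otherwise follows from the claim applied to $[v,F(y)]$. For (b), apply the claim successively to $[F^k(x),F^{k+1}(x)]$, $k\ge1$. ∎

We call $V$ a *barrier of duration $\Lambda$ at $T$* if

- distinct markers are at least $X+\vartheta$ apart;
- $W\subset[T,T+\Lambda]$;
- every $t\ge T+\Lambda-\bar\tau$ is shielded.

### A.2 Construction of a barrier

**Lemma 3.** *Let $\tau\in\mathcal D(\mu,\tau_0)$. There is $\Lambda$, depending only on $\theta,R,\mu,\varepsilon,\bar\tau$, such that a barrier of duration $\Lambda$ exists at every $T\ge0$.*

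*Proof.* We use two kinds of markers. Sweep markers enlarge a shielded interval on its right, and guard markers protect its left end. A pigeonhole argument selects sweeps whose gains survive long enough to be added together.

**Step 1: sweeps.** Put $T_i=F^i(T)$ and call $[T_i,T_{i+1}]$ *lap $i$*. Its length lies in $[\tau_0,\bar\tau]$. An *orbit* is a sequence $r_i=F^i(r_0)$ with $r_0\in[T_0,T_1]$.

Given an orbit $r$ and integers $0\le a\le n$, define the *sweep from $r$ on laps $a,\dots,n$* by the backward recursion
$$z_n=r_n,\qquad v_i=\min\{z_i+\vartheta,\ T_{i+1}-\vartheta\},\qquad z_{i-1}=\varphi(v_i).$$
Its markers $v_a,\dots,v_n$ satisfy $T_i+\vartheta\le v_i\le T_{i+1}-\vartheta$ and
$$\varphi(v_{i+1})\ge v_i-\vartheta,\qquad v_n-\vartheta\le r_n. \tag{8}$$
The sweep *closes at* $j\in[a,n]$ if $z_j\ge T_{j+1}-\vartheta$. If it closes nowhere, then $z_i\le v_i$ for all $i$. In that case, with $q$ the orbit through $v_a$, monotonicity of $\varphi$ gives
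$$r_i\le z_i\le v_i\le q_i\qquad(a\le i\le n). \tag{9}$$

**Step 2: selection of sweeps.** Let $K=\lceil\bar\tau/X\rceil$ and $S=\lceil\bar\tau/\varepsilon\rceil$. Set $H_K=0$ and, for $k=K-1,\dots,0$,
$$\Delta_k=H_{k+1}+2\nu+1,\qquad H_k=S\Delta_k.$$
Stage $k$ has an orbit $r^k$ and a range of laps $I_k=[a_k,a_k+H_k]$. We begin with $r^0_i=T_i$ and $a_0=0$. Stage $k$ is *final* if some sweep from $r^k$ on laps $a_k,\dots,n$, with $n\le H_0$, closes.

Suppose that $k<K$ and stage $k$ is not final. Consider the $S+1$ sweeps from $r^k$ on laps $a_k,\dots,a_k+s\Delta_k$, for $s=0,\dots,S$. Their markers in lap $a_k$ lie in an interval shorter than $S\varepsilon$. Hence there are two consecutive sweeps such that this marker of the longer exceeds that of the shorter by at most $\varepsilon$. Let their last laps be $n_k$ and $n_k+\Delta_k$.

Call the shorter one the *$k$-th selected sweep*. Let $r^{k+1}$ be the orbit through the marker of the longer one in lap $a_k$, and put $a_{k+1}=n_k+\nu+1$. Then $r^{k+1}\ge r^k$ by (9), and
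$$I_{k+1}=[n_k+\nu+1,\ n_k+\Delta_k-\nu]\subset I_k .$$

We claim that, if stage $k+1$ is not final either, then
$$r_i^{k+1}-r_i^k\ge X\qquad(i\in I_{k+1}). \tag{10}$$
Indeed, $r_i^{k+1}<T_{i+1}-\vartheta$ for $a_{k+1}\le i\le H_0$, since otherwise the sweep from $r^{k+1}$ with last lap $i$ would close at $i$. By (9), the longer sweep therefore has $v_i=z_i+\vartheta$ for $a_{k+1}\le i\le n_k+\Delta_k$. On these laps the numbers $d_i=v_i-r_i^k\ge0$ satisfy, by (2) and (6),
$$d_i\ge(1-\mu)d_{i+1}+\vartheta\ge\min(d_{i+1},X)+\eta .$$
After $\nu$ backward steps we have $d_i\ge X$. Since $r_i^{k+1}\ge v_i$, this proves (10).

If none of the stages $0,\dots,K$ were final, summing (10) at $i=a_K$ would give $r_i^K-T_i\ge KX\ge\bar\tau$. This contradicts $r_i^K<T_{i+1}-\vartheta$. So there is a first final stage $\ell\le K$. Fix a sweep from $r^\ell$ on laps $a_\ell,\dots,n$, with $n\le H_0$, that closes at some $j$. Call it the *closing sweep*.

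**Step 3: the markers.** The set $V$ consists of all markers of the $\ell$ selected sweeps, the markers $v_{j+1},\dots,v_n$ of the closing sweep, and the following guards.

If $\ell=0$, the only guard is $g_j=T_{j+1}$.

If $\ell\ge1$, call lap $l$ *late* if it contains a marker $v$ of a selected sweep with $T_{l+1}-v<X+\vartheta$. For $n_0\le i\le j$ put
$$g_i=T_{i+1}+x_i,\qquad x_i=\max\Big(\{0\}\cup\{X-(i-l)\eta:\ l\le i,\ l\text{ late}\}\Big).$$
Then $0\le x_i\le X$ and $x_i\le x_{i+1}+\eta$. Also $x_j=0$, because $j>n_{\ell-1}+\nu$. From (2),
$$\varphi(g_{i+1})\ge T_{i+1}+x_{i+1}-\mu X\ge g_i-\vartheta. \tag{11}$$

**Step 4: shielding.** For the $k$-th selected sweep, the interval $[v_{a_k}-\vartheta,r^{k+1}_{a_k}]$ lies in $W$ by the choice in Step 2. Lemma 2(a) and (8) show successively that $[v_i-\vartheta,r_i^{k+1}]$ is shielded for $a_k\le i\le n_k$. In particular,
$$[r^k_{n_k},r^{k+1}_{n_k}]\ \text{ is shielded.} \tag{12}$$

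Suppose $\ell\ge1$, and let $k(i)$ be the number of selected sweeps whose last lap is at most $i$. We show that
$$[g_i-\vartheta,\ r^{k(i)}_{i+1}]\ \text{ is shielded for } n_0\le i\le j .$$
For $i=n_0$ this follows from (12) with $k=0$ and Lemma 2(a), since $\varphi(g_{n_0})\ge T_{n_0}$. Assume it for $i-1$. Then $[g_{i-1}-\vartheta,r_i^{k(i)}]$ is shielded, where we adjoin (12) if a selected sweep ends in lap $i$. Lemma 2(a) and (11) give the assertion for $i$.

Taking $i=j$, we find that $[T_{j+1}-\vartheta,r^\ell_{j+1}]$ is shielded. This also holds for $\ell=0$, when the interval lies in $W$.

Now use the closing condition $z_j\ge T_{j+1}-\vartheta$. If $j=n$, it shows directly that $[r_n^\ell,r_{n+1}^\ell]$ is shielded. If $j<n$, it says that $\varphi(v_{j+1})\ge T_{j+1}-\vartheta$. Lemma 2(a) and (8) then show that $[v_i-\vartheta,r^\ell_{i+1}]$ is shielded for $i=j+1,\dots,n$, and the last of these intervals contains $[r_n^\ell,r_{n+1}^\ell]$. By Lemma 2(b), every $t\ge T_{H_0+1}$ is shielded.

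**Step 5: spacing.** List the markers in the order $v_0,g_0,v_1,g_1,\dots$, omitting those that are absent. We check that each exceeds its predecessor by at least $X+\vartheta$. There are three cases.

*(i) Two markers of one sweep, two guards, or the pair $g_j,v_{j+1}$.* Such a pair $v,v'$ satisfies $\varphi(v')\ge v-\vartheta$. Hence $v'-v\ge\tau_0-\vartheta\ge X+\vartheta$.

*(ii) A pair $v_i,g_i$.* If lap $i$ is late, then $x_i=X$ and $T_{i+1}-v_i\ge\vartheta$. Otherwise $T_{i+1}-v_i\ge X+\vartheta$.

*(iii) A pair $g_i,v_{i+1}$, with $v_{i+1}$ in the $k$-th selected sweep, $1\le k<\ell$.* Suppose first that $x_i=0$. Stage 1 is not final and $i+1\in I_1$, so (9) and (10) give $z_{i+1}\ge r^1_{i+1}\ge T_{i+1}+X$. Thus
$$v_{i+1}-g_i\ge\min(X+\vartheta,\tau_0-\vartheta)=X+\vartheta .$$
Suppose next that $x_i>0$. Then some lap $l$ with $i+1-\nu\le l\le i$ is late. Since $l\ge a_k-\nu>n_{k-1}$, its marker belongs to the same sweep as $v_{i+1}$. By (2) and (8), the distances $\rho_s=T_{s+1}-v_s$ along this sweep satisfy $\rho_{s+1}\le(\rho_s+\vartheta)/(1-\mu)$. As $\rho_l<X+\vartheta$, we get $\rho_{i+1}\le Y$. Therefore
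$$v_{i+1}-g_i\ge\tau_0-Y-X=X+\vartheta .$$

All markers lie in $[T+\vartheta,T_{H_0+1}+X]$. So $V$ is a barrier of duration $\Lambda=(H_0+2)\bar\tau$. ∎

### A.3 A random schedule covers barriers with positive frequency

Let $\omega=\theta+\bar R$ and $\Lambda'=\Lambda+3\omega$. For each integer $k\ge0$, fix a barrier $V_k$ of duration $\Lambda$ at $k\Lambda'+3\omega$. To each marker $v$ attach the *target interval* $[v-\vartheta-2\varepsilon,v-\vartheta-\varepsilon]$. A control span that starts in this interval contains $[v-\vartheta-\varepsilon,v+\varepsilon]$. Let $E_k$ be the event that a control span starts in every target interval of $V_k$.

Let $\mathcal F_k$ be generated by the schedule up to the first starting time $t_i\ge k\Lambda'$. Then $E_k\in\mathcal F_{k+1}$. This starting time precedes the first target interval by at least $\theta+R$. Distinct target intervals are separated by at least $X+\vartheta-\varepsilon=\theta+R$.

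Suppose that a span starts at distance $x\in[\theta+R,\Lambda']$ before a target interval, and put $q=\lfloor x/(\theta+R)\rfloor$. The target is hit if each of the next $q$ cycles has length in $[x/q,(x+\varepsilon)/q]$. The corresponding rest lengths lie in $[R,2R+2\theta]$. So this has probability at least $(f_0\varepsilon/q)^q$, where $f_0$ is the lower bound of the density.

Both $q$ and the number of targets are at most $1+\Lambda'/(\theta+R)$. Hence $\mathbb P(E_k\mid\mathcal F_k)\ge p_0$ for some $p_0>0$ independent of $k$. The strong law for bounded martingale differences gives, almost surely,
$$\liminf_{n\to\infty}\frac1n\sum_{k<n}\mathbf 1_{E_k}\ge p_0. \tag{13}$$
This event does not involve the network.

### A.4 A covered barrier contracts the error

Fix a network, and put
$$y(t)=\Big(\sum_jp_j\|e^j(t)\|^2\Big)^{1/2},\qquad\bar y(t)=\max_{[t-\bar\tau,t]}y .$$
As in [1], test the error equation with $(P\otimes I)e$. By Green's formula and Lemma 1, the diffusion and the spatial diffusion coupling contribute nonpositive terms. The state coupling contributes at most $-\kappa c\chi y^2$ for some $\kappa>0$. Put $L_1=|A|g^\star$ and $L_2=|B|h^\star$, with operator norms. Then
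$$\dot y\le\big(L_1-\kappa c(t)\chi(t)\big)y+L_2\,y(\varphi(t)) \tag{14}$$
in integrated form. Zeros of $y$ are handled by using $(y^2+\delta^2)^{1/2}$ and letting $\delta\to0$. For every coupling strength it follows that
$$\bar y(t)\le \mathrm e^{(L_1+L_2)(t-s)}\bar y(s)\qquad(s\le t). \tag{15}$$

Suppose that $E_k$ occurs and that $c\ge c_0$ on the control spans in $[k\Lambda',(k+1)\Lambda']$. Let $T$ and $W$ belong to $V_k$. By (15), $y$ is at most $M=\mathrm e^{(L_1+L_2)\Lambda'}\bar y(k\Lambda')$ on $[k\Lambda'-\bar\tau,(k+1)\Lambda']$. For $t\in W$ the control is active on $[t-\varepsilon,t]$, so (14) gives
$$y(t)\le M\Big(\mathrm e^{-\kappa c_0\varepsilon}+\frac{L_1+L_2}{\kappa c_0}\Big)\le\frac{C_1M}{c_0}.$$

Now let $t\le T+\Lambda$ be shielded, with $t\notin W$. The set $W$ meets $[T,t]$, since otherwise $t$ would be exposed through $u=T$. Let $s$ be the last point of $W$ before $t$. For every $u\in(s,t]$ the time $\varphi(u)$ is shielded, and (14) gives
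$$y(t)\le \mathrm e^{L_1\Lambda}\Big(\frac{C_1M}{c_0}+L_2\int_s^ty(\varphi(u))\,du\Big).$$
Let $M_i$ be the supremum of $y$ over the shielded times $t\le T+\Lambda$ with $t<T+i\inf\tau$, and let $M_0=0$. We have shown that
$$M_i\le \mathrm e^{L_1\Lambda}\big(C_1M/c_0+L_2\Lambda M_{i-1}\big).$$
After a bounded number of steps, $y\le C_2M/c_0$ at all shielded times up to $T+\Lambda$. These include $[T+\Lambda-\bar\tau,T+\Lambda]$.

Together with (15), this gives a constant $C_3$, independent of $c_0$ and $k$, such that for all large $k$
$$\bar y((k+1)\Lambda')\le C_3\,c_0^{-\mathbf 1_{E_k}}\,\bar y(k\Lambda').$$
By (13) and (15), estimate (4) holds with $C_0=(\log C_3)/\Lambda'$ and $\alpha=p_0/\Lambda'$. ∎

## Appendix B: Proof of Theorem 2

**Lemma 4.** *Fix a schedule and a bounded continuous delay with $\inf\tau>0$. Let $G$ be an unbounded measurable set of rest times, and let $\beta>0$. Suppose that every sufficiently large $t\in G$, with $t\in(s_i,t_{i+1})$, satisfies*
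$$\operatorname{meas}\{u\in(s_i,t):\varphi(u)\in G\}\ge\beta .$$
*Then $\mathcal N_{2/\beta}$ resists the schedule.*

*Proof.* Put $b=2/\beta$. The solution is $w^j=y_j(t)\phi_1$, where $\mathbf y=(y_j)$ solves
$$\dot{\mathbf y}=c(t)(\Gamma^1+\lambda_1\Gamma^2)(\Xi-\chi\Sigma)\mathbf y+b\,\mathbf y(\varphi(t)).$$
The off-diagonal and delayed coefficients are nonnegative, so every $y_j$ stays positive. Since $p^T\Xi=0$, the positive function $Z=p^T\mathbf y$ satisfies $\dot Z=bZ(\varphi(t))$ on rest spans. Thus
$$Z(t)\ge b\int_{s_i}^tZ(\varphi(u))\,du\qquad(s_i<t<t_{i+1}). \tag{16}$$

Let the hypothesis hold for $t\ge T_*$, and put $Z_*=\min_{[0,T_*]}Z>0$. Induction over intervals of length $\inf\tau$, using (16), gives $Z\ge Z_*$ on $G$. Hence $Z_\infty=\liminf_{t\in G,\,t\to\infty}Z(t)$ is positive. But (16) also gives $Z_\infty\ge2Z_\infty$, so $Z_\infty=\infty$. ∎

We now construct the delay. Since $\theta<\mu R$, we can choose $Q\in(\theta/\mu,R)$ and $\zeta>0$ with
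$$\mu(Q-\zeta)\ge\theta+2\zeta,\qquad Q+2\zeta<R. \tag{17}$$
Put $U_j=[jQ,jQ+\zeta]$ and fix a large integer $k$. Let $\varphi$ be the continuous function that is affine on $U_0$, has slope $1-\mu$ on $[\zeta,Q]$, and satisfies
$$\varphi(0)=-kQ-\theta-\zeta,\qquad\varphi(t+Q)=\varphi(t)+Q .$$
Its slope on $U_j$ lies between $1$ and $Q/\zeta$. So $\tau(t)=t-\varphi(t)$ is periodic and Lipschitz with $\dot\tau\le\mu$, and $\tau\ge\tau_1$ if $k$ is large.

The interval $\varphi(U_j)$ has length $\zeta+\mu(Q-\zeta)\ge\theta+3\zeta$. Therefore
$$\varphi(U_j)\supset[z-\theta-\zeta,\ z+2\zeta],\qquad z=(j-k)Q. \tag{18}$$

Take any admissible schedule. Let $G$ be the set of rest times that are preceded, within their own rest span, by a whole interval $U_j$. We claim that for all large $j$ the set $G\cap\varphi(U_j)$ contains an interval of length $\zeta$.

If $[z,z+2\zeta]$ meets no control span, then $(z+\zeta,z+2\zeta)$ is such an interval. Otherwise some control span starts at a time $t_i\in[z-\theta,z+2\zeta]$, and $(t_i-R,t_i)$ consists of rest times. By (17),
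$$t_i-R<z-Q\qquad\text{and}\qquad z-Q+\zeta\le t_i-\zeta .$$
So $U_{j-k-1}$ lies in this rest span before $(t_i-\zeta,t_i)$. The latter interval is then in $G$, and it is in $\varphi(U_j)$ by (18). This proves the claim.

In particular, $G$ is unbounded. For large $t\in G$, apply the claim to the last whole interval $U_j$ before $t$, which lies in the same rest span as $t$. The slope of $\varphi$ is at most $Q/\zeta$, so the hypothesis of Lemma 4 holds with $\beta=\zeta^2/Q$. The resulting weight $b=2Q/\zeta^2$ depends neither on the schedule nor on $\tau_1$. ∎

## Appendix C: Proof of Theorem 3

The function $\Psi$ is nondecreasing, and by (15) it is finite on bounded intervals. If it were unbounded, universality would make $\|e\|$ decay exponentially. The right side of (5) would then be integrable, a contradiction. So $\Psi$ is bounded.

Write $\mathcal E(t)$ for the maximum in (5). Then $\int_{t_i}^{s_i}\mathcal E\to0$. We can thus choose one time in each half of each control span so that $\mathcal E$ tends to zero along the chosen times. Consecutive chosen times are at most $\omega$ apart.

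If $\varsigma\ge\omega$, the memory intervals at the chosen times cover all large times, so $\|e(t)\|\to0$. If $\varsigma\ge\bar\tau$, then $\bar y\to0$ along the chosen times, and (15) gives the same conclusion. ∎

## Appendix D: Proof of Theorem 4

**Part 1.** Take rational numbers $\varepsilon\in(0,\theta/5)$ and $Q\ge\theta+R+\varepsilon$. Define $\vartheta$ and $X$ by (6), with $\mu=0$. Use the markers
$$v_i=T+\vartheta+iQ,\qquad0\le i\le n=\lceil(Q+\vartheta)/\varepsilon\rceil .$$
Their spacing is $Q\ge X+\vartheta$.

For every constant delay $\tau\in[Q+\varepsilon,Q+\vartheta]$ we have $\varphi(v_{i+1})\ge v_i-\vartheta$. By Lemma 2(a), the interval $[v_n-\vartheta,v_0+n\tau]$ is shielded. Its length is at least $n\varepsilon\ge\tau$, so Lemma 2(b) applies. Thus the same markers form a barrier for all these delays, with a common duration.

Sections A.3 and A.4 use only the existence of barriers, and the event (13) depends only on the markers. So universality holds almost surely for all $\tau\in[Q+\varepsilon,Q+\vartheta]$ at once. Countably many such intervals cover $(\theta+R,\infty)$.

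**Parts 2 and 3.** Let the cycles have length at most $\omega$, and let $Q$ be large. For each $k\ge0$, choose the left endpoint $a_k$ of a rest span with $a_k\in[kQ,kQ+2\omega]$. For $k\ge1$ put
$$\tau(t)=a_k-a_{k-1}-R/2\qquad\text{on }[a_k,a_k+R].$$
Interpolate linearly between these intervals, and keep $\tau$ constant before $a_1$. Then $\tau$ is bounded, and
$$\tau\ge Q-2\omega-R/2,\qquad|\dot\tau|\le\frac{4\omega}{Q-2\omega-R}.$$
For large $Q$ these bounds give $\tau\ge\tau_1$ and $|\dot\tau|\le\mu$.

The map $\varphi$ translates $(a_k,a_k+R/2)$ onto $(a_{k-1}+R/2,a_{k-1}+R)$. Lemma 4 applies with $G=\bigcup_k(a_k+R/2,a_k+R)$ and $\beta=R/2$. This proves Part 3.

For a periodic schedule, take $Q$ to be a multiple of the period and $a_k=a_0+kQ$. The delay is then the constant $Q-R/2$, which proves Part 2.

**Part 4.** Put $\beta=\min(\tau-\theta,\theta+R-\tau)$ and $G=\bigcup_{i\ge1}(t_i-\beta,t_i)$. The interval $(t_i+\tau-\beta,t_i+\tau)$ lies in $(s_i,t_{i+1}-\beta)$, and $\varphi$ maps it into $G$. Lemma 4 applies. ∎
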